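\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[titletoc,toc,title]{appendix}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\WF}{\bW\odot\bF}

\title{Opinion dynamics under soft opposition:\\ a short proof without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

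\begin{abstract}
We consider agents who repeatedly average the opinions of their friends and the negated opinions of their enemies. For connected aperiodic networks with symmetric weights and signs, the main theorem of Eger (2013) says that opinions polarize, fail to converge, or tend to zero according to whether the network is opposition bipartite, reverse opposition bipartite, or neither. We give a short proof of the whole theorem, including the long-run opinions in explicit form. A single sum of squares reduces the dynamics to one scalar sequence, from which all three cases are read off. The proof uses no eigenvalues and no convergence theorem for Markov chains. Its only analytic input is that a nonincreasing sequence of nonnegative numbers converges.
\end{abstract}

\section{Introduction}\label{sec:introduction}

People who talk to each other often keep disagreeing. The averaging model of \citet{DeGroot} cannot produce this outcome in a connected aperiodic society, but it can once agents are allowed to oppose some of their neighbors. \citet{Eger} studies such a model. His main theorem (Theorem 4.1 there) concerns undirected, connected, aperiodic networks under \emph{soft opposition}, where an enemy's opinion $x$ is counted as $-x$. It identifies three kinds of networks, which lead respectively to polarization, to divergence, and to consensus on zero.\footnote{In the terminology of \citet{Harary1953,Harary1957}, the first two kinds are the balanced and the antibalanced signed graphs.}

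The proofs of this classification that we know fall into two strands. The first is spectral. Eger combines a lemma of \citet{Altafini} on the kernel of the signed Laplacian with a similarity transformation, the Perron--Frobenius theorem, and the eigenvalue criterion for convergence of matrix powers. The shortest version of this route known to us has four parts: diagonalize the symmetric updating matrix; confine its spectrum to $[-1,1]$; determine the eigenspaces of $1$ and $-1$, by a maximum principle or by Laplacian quadratic forms; and use an odd cycle to show that these eigenvalues cannot both occur. \citet[Theorem 1]{Shi} use arguments of this kind for a model with positive self-weights, in which divergence is impossible. \citet{Tian} treat all three cases spectrally, and \citet[Theorem 5.2]{Primer} give a recent account for unweighted graphs.

The second strand is combinatorial. \citet[Proposition 3 and Lemma 1]{Li} obtained the classification before Eger, in a signed voter model and also for directed networks. They reduce the first two cases to the convergence theorem for Markov chains. For the third, they show that there are two walks with the same ends, the same length and opposite signs, and they turn the resulting cancellation into a contraction estimate.

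In this work, we prove the theorem directly from the updating rule. The sum of the squared opinions never increases, and its decrements show that each agent's next opinion is asymptotically the signed current opinion of \emph{every} one of her neighbors. Following this relation along walks of a common length shows that all opinions agree asymptotically, up to fixed signs, with one number $c(t)$. Each link then demands either $c(t+1)\approx c(t)$ or $c(t+1)\approx -c(t)$. The three cases of the theorem are that all links demand the former, that all demand the latter, and that both demands occur.

The proof is simpler than those above in two respects. First, it needs none of the results on which they rest: the spectral theorem, the Perron--Frobenius theorem, or the convergence of the unsigned model. The last of these comes out as the special case in which there are no enemies. Second, one computation serves all three cases, which separate only in the last few lines.

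The ingredients have precedents. Our sum of squares is a signed form of the standard identity for the loss of variance under averaging; see \citet[Lemma 1]{Nedic} and, for a weighted version, \citet[Theorem 3]{Touri}. Lyapunov arguments and changes of sign for antagonistic networks appear in \citet{Altafini}. Convergence of the opinions' absolute values to a common limit is studied in discrete time by \citet{Meng} and \citet{Proskurnikov}. Labeling agents by the signs of even walks is a step in the proof of \citet[Proposition 3]{Li}. Our contribution is the way these are combined, in particular the reduction to the scalar relation \eqref{eq:scalar}, which we have not seen elsewhere. We do not claim the classification or the limit formulas as new.

Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the theorem, its consequence for social influence, and an extension that the same proof yields. Section \ref{sec:conclusions} concludes. The appendix fixes graph terminology and contains the proofs.

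\section{Model}\label{sec:model}

The agents are $[n]=\{1,\ldots,n\}$, and the \emph{opinion spectrum} $S_0$ is either $\real$ or $[-\beta,\beta]$ with $\beta>0$. (If $S_0=\real$, put $\beta=1$.) Agent $i$ gives weight $W_{ij}\ge 0$ to agent $j$, where $\sum_j W_{ij}=1$. A \emph{link} is an ordered pair $(i,j)$ with $W_{ij}>0$. It has sign $\sigma_{ij}=1$ if $j$ is in the in-group of $i$, and $\sigma_{ij}=-1$ if $j$ is in her out-group.\footnote{When $W_{ij}=0$, the value of $\sigma_{ij}\in\{\pm1\}$ plays no role.} Starting from $\bb(0)\in S_0^n$, opinions follow
\begin{equation}\label{eq:updating}
  b_i(t+1)=\sum_{j=1}^n W_{ij}\,\sigma_{ij}\,b_j(t),\qquad t=0,1,2,\ldots,
\end{equation}
and they remain in $S_0$. We keep Eger's notation $\WF$ for this network, where $F_{ij}(x)=\sigma_{ij}x$. His class $\mathrm{SLS}(S_0)$ consists of the networks with
\[
  W_{ii}=0,\qquad W_{ij}=W_{ji},\qquad \sigma_{ij}=\sigma_{ji}\qquad\text{for all } i,j.
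\]
In this class, the columns of $\bW$ also sum to $1$.

\begin{definition}\label{def:bipartite}
Consider the condition, for $\bh\in\{\pm1\}^n$ and $\varepsilon\in\{\pm1\}$, that
\begin{equation}\label{eq:bipartite}
  h_i\,\sigma_{ij}\,h_j=\varepsilon\qquad\text{for every link }(i,j).
\end{equation}
The network is \emph{opposition bipartite} if some $\bh$ satisfies it with $\varepsilon=1$. It is \emph{reverse opposition bipartite} if some $\bh$ satisfies it with $\varepsilon=-1$.
\end{definition}

This is Eger's definition, with his two groups written as $\{i: h_i=1\}$ and $\{i:h_i=-1\}$; either may be empty. For $\varepsilon=1$, links are positive within the groups and negative between them. For $\varepsilon=-1$, it is the other way around.

\begin{definition}\label{def:outcomes}
The network \emph{induces a non-zero polarization} if $\lim_t\bb(t)$ exists and has at most two distinct entries for every $\bb(0)\in S_0^n$, and is non-zero for some $\bb(0)$. It is \emph{divergent} if the limit fails to exist for some $\bb(0)$. It \emph{induces a neutral consensus} if $\bb(t)\to\mathbf{0}$ for every $\bb(0)$.
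\end{definition}

By definition, these three outcomes exclude one another.

\begin{example}
Take a triangle with weights $1/2$, and let $\bh=(1,1,-1)$. If agents $1$ and $2$ are friends and both are enemies of agent $3$, then \eqref{eq:bipartite} holds with $\varepsilon=1$, and the opinion vector $\beta\bh$ is a fixed point. If all three signs are reversed, then \eqref{eq:bipartite} holds with $\varepsilon=-1$, and opinions starting at $\beta\bh$ alternate between $\beta\bh$ and $-\beta\bh$.
\end{example}

\section{Polarization, divergence and neutral consensus}\label{sec:results}

\subsection{The three kinds of networks}

Parts (i)--(iii) below are Theorem 4.1 of \citet{Eger}, with the same hypotheses.

\begin{theorem}\label{theorem:main}
Let $\WF\in\mathrm{SLS}(S_0)$ be connected and aperiodic. Then:
\begin{itemize}
  \item[(i)] $\WF$ induces a non-zero polarization if and only if it is opposition bipartite.
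  \item[(ii)] $\WF$ is divergent if and only if it is reverse opposition bipartite.
  \item[(iii)] $\WF$ induces a neutral consensus if and only if it is neither opposition bipartite nor reverse opposition bipartite.
\end{itemize}
Moreover, if $\bh$ and $\varepsilon$ satisfy \eqref{eq:bipartite}, then for every $\bb(0)\in S_0^n$,
\begin{equation}\label{eq:limit}
  \bb(t)-\varepsilon^t\Bigl(\frac1n\sum_{j=1}^n h_jb_j(0)\Bigr)\bh\;\longrightarrow\;\mathbf{0}.
\end{equation}
\end{theorem}

In particular, in case (ii) opinions converge exactly when $\sum_j h_jb_j(0)=0$, and their limit is then zero.

\subsection{Social influence}

Eger's second result on these networks (his Theorem 4.2) expresses long-run opinions through the eigenvector centralities of the agents. It follows from Theorem \ref{theorem:main}, and under its hypotheses all agents have the same centrality.

\begin{corollary}\label{cor:influence}
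Let $\WF\in\mathrm{SLS}(S_0)$ be connected and aperiodic. The only vector $\bs$ with $\bs^\intercal\bW=\bs^\intercal$ and $\sum_j s_j=1$ is $\bs=(1/n,\ldots,1/n)^\intercal$. The network is opposition bipartite if and only if there is $\bh\in\{\pm1\}^n$ such that $b_i(t)\to h_i\sum_j h_js_jb_j(0)$ for all $i$ and all $\bb(0)\in S_0^n$.
\end{corollary}

Unequal influence becomes possible when symmetry is dropped. Our proof carries over to that setting, and even to weights that change over time.

\begin{proposition}\label{prop:directed}
Fix a strongly connected aperiodic directed graph on $[n]$, with self-loops allowed and with a fixed sign $\sigma_{ij}$ on each link. Let opinions follow \eqref{eq:updating}, with a row-stochastic matrix $\bW(t)$ used at time $t$. Assume that there are $\eta>0$ and a positive vector $\bs$ with $\sum_j s_j=1$ such that, for all $t$,
\[
  W_{ij}(t)\ge\eta\ \text{ on links},\qquad W_{ij}(t)=0\ \text{ otherwise},\qquad \bs^\intercal\bW(t)=\bs^\intercal .
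\]
Then the conclusions of Theorem \ref{theorem:main} hold, with $\sum_j s_jh_jb_j(0)$ in place of $\frac1n\sum_j h_jb_j(0)$.
\end{proposition}

For constant weights, $\bs$ is the stationary distribution of $\bW$, and the proposition is Lemma 1 of \citet{Li}. We state it to show which assumptions the argument uses.

\section{Concluding remarks}\label{sec:conclusions}

In the networks of Theorem \ref{theorem:main}, two separate mechanisms determine long-run opinions. Averaging, together with connectedness and aperiodicity, leaves society with a single degree of freedom, whatever the signs of the links. The signs then decide whether this quantity is conserved, alternates, or is forced to vanish. This also explains why exact balance is needed for polarization: one link that conflicts with the others already forces the quantity to zero, however small its weight. The argument is qualitative, and we have not tried to estimate the speed of convergence.

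\begin{appendices}
\section{Definitions and proofs}\label{sec:appendix}

\subsection{Graphs}

A \emph{walk} of length $m$ is a sequence of agents $i_0,\ldots,i_m$ in which each $(i_{k-1},i_k)$ is a link. Its \emph{sign} is the product of the signs of these $m$ links. A \emph{cycle} is a walk of positive length with $i_0=i_m$. A network is \emph{(strongly) connected} if there is a walk from each agent to each other agent. It is \emph{aperiodic} if the lengths of its cycles have greatest common divisor $1$.\footnote{Eger uses simple cycles in this definition. Every cycle decomposes into simple ones, so the divisor is the same.} An aperiodic network therefore has a cycle of odd length.

\subsection{Proofs of main results}

We write $x(t)\approx y(t)$ if $x(t)-y(t)\to0$ as $t\to\infty$.

\begin{proof}[Proof of Theorem \ref{theorem:main}]
\emph{Step 1: labels.}
From each agent $i$, choose a walk to agent $1$, all of the same length $m$. (Walk to an odd cycle and on to agent $1$, going once around the cycle if this is needed to make the length even. Then equalize the lengths by going back and forth along a link.) Let $g_i$ be the sign of the walk chosen for $i$, and put
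\[
  \tau_{ij}=g_i\,\sigma_{ij}\,g_j\in\{\pm1\}\qquad\text{for each link }(i,j).
\]
If $\bh$ and $\varepsilon$ satisfy \eqref{eq:bipartite}, then multiplying along the walk gives $g_i=\varepsilon^mh_1h_i$, so $\bg=\pm\bh$. Hence the network is opposition bipartite exactly when all $\tau_{ij}=1$, and reverse opposition bipartite exactly when all $\tau_{ij}=-1$.

\smallskip
\emph{Step 2: reduction to one sequence.}
Let $Q(t)=\sum_i b_i(t)^2$. Expanding the square, and using \eqref{eq:updating} and the fact that the rows and columns of $\bW$ sum to $1$, we get
\begin{equation}\label{eq:squares}
  \sum_{i,j}W_{ij}\bigl(b_i(t+1)-\sigma_{ij}b_j(t)\bigr)^2
  =Q(t+1)-2Q(t+1)+Q(t)=Q(t)-Q(t+1).
\end{equation}
So $Q(t)\ge0$ is nonincreasing, and the right side tends to $0$. Therefore
\begin{equation}\label{eq:link}
  b_i(t+1)\approx\sigma_{ij}\,b_j(t)\qquad\text{for every link }(i,j).
\end{equation}
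Applying this $m$ times along the walk chosen for $i$ gives $g_ib_i(t+m)\approx b_1(t)$. The right side does not depend on $i$, so the $n$ numbers $g_ib_i(t)$ approach their mean:
\begin{equation}\label{eq:profile}
  b_i(t)\approx g_i\,c(t),\qquad\text{where } c(t)=\frac1n\sum_j g_jb_j(t).
\end{equation}
Substituting this into \eqref{eq:link} yields
\begin{equation}\label{eq:scalar}
  c(t+1)\approx\tau_{ij}\,c(t)\qquad\text{for every link }(i,j).
\end{equation}

\smallskip
\emph{Step 3: the three cases.}
If the $\tau_{ij}$ take both values, then \eqref{eq:scalar} gives $c(t)\approx-c(t)$. So $c(t)\to0$, and $\bb(t)\to\mathbf{0}$ by \eqref{eq:profile}. This is a neutral consensus.

If all $\tau_{ij}$ equal $\varepsilon$, then $g_i\sigma_{ij}=\varepsilon g_j$ on every link, and so
\begin{equation}\label{eq:conserved}
  c(t+1)=\frac1n\sum_{i,j}W_{ij}\,g_i\sigma_{ij}\,b_j(t)=\frac{\varepsilon}{n}\sum_j g_jb_j(t)=\varepsilon\,c(t).
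\end{equation}
Thus $b_i(t)\approx\varepsilon^tc(0)\,g_i$, which is \eqref{eq:limit} since $\bg=\pm\bh$. As $c(0)\neq0$ for $\bb(0)=\beta\bg$, this is a non-zero polarization if $\varepsilon=1$, and divergence if $\varepsilon=-1$.

This proves the three ``if'' statements. The three cases are exhaustive and the three outcomes exclude one another, so the ``only if'' statements follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:influence}]
The uniform vector has the two stated properties. Let $\bs$ be any vector that has them, and run the dynamics with the same weights and all signs positive. Then $\bs^\intercal\bb(t)$ is constant, and by \eqref{eq:limit} it tends to $\frac1n\sum_j b_j(0)$. Taking $\bb(0)$ to be $\beta$ times the $j$-th unit vector gives $s_j=1/n$. In the equivalence, ``only if'' is \eqref{eq:limit}. Conversely, the stated limits form a non-zero polarization (take $\bb(0)=\beta\bh$), so Theorem \ref{theorem:main}(i) applies.
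\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:directed}]
In a finite, strongly connected, aperiodic directed graph, there is an $m$ such that every ordered pair of nodes is joined by a walk of length $m$ \citep[Chapter 1]{Levin}. This supplies the walks of Step 1, and the rest of that step is unchanged. Now put $Q(t)=\sum_i s_ib_i(t)^2$ and $c(t)=\sum_j s_jg_jb_j(t)$. Since $\sum_j s_iW_{ij}(t)=s_i$ and $\sum_i s_iW_{ij}(t)=s_j$, the expansion in \eqref{eq:squares} becomes
\[
  \sum_{i,j}s_iW_{ij}(t)\bigl(b_i(t+1)-\sigma_{ij}b_j(t)\bigr)^2=Q(t)-Q(t+1).
\]
On links, the coefficients are at least $\eta\min_i s_i>0$. So \eqref{eq:link} holds, and \eqref{eq:profile} and \eqref{eq:scalar} follow as before, with the weighted mean $c(t)$. If all $\tau_{ij}$ equal $\varepsilon$, then \eqref{eq:conserved} is replaced by
\[
  c(t+1)=\sum_{i,j}s_iW_{ij}(t)\,g_i\sigma_{ij}\,b_j(t)=\varepsilon\sum_j s_jg_jb_j(t)=\varepsilon\,c(t).
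\]
The rest of Step 3 is unchanged.
\end{proof}
\end{appendices}

\end{document}
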